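# The Grenander Estimator for Markov Processes Sampled at High Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Grenander estimator of a unimodal density has been recommended for high-frequency financial data, but its limit theory keeps the sampling interval fixed. We allow the interval $\Delta$ to shrink while the time span $T=n\Delta$ grows. We consider exponentially ergodic Markov processes with locally continuous transition densities, whose short-time motion is rough, drift dominated or stable-like. At a point where the density has nonzero slope, we find the limit law at every sampling frequency. In nondegenerate cases, Chernoff's law holds if and only if the frequency is of smaller order than an explicit critical one. Above it the limit is normal, unless the motion is stable-like of index $\beta<1$. In that case the rate is $T^{-1/(3-\beta)}$, and the limit is the location of the maximum of a fractional Brownian motion minus a parabola. At the critical frequency, drift dominated motion produces a periodic Brownian bridge. For a Vasicek process run on a stable clock, the rates are locally optimal against reversible Markov chain alternatives.

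**Keywords:** Unimodal, High-frequency sampling, Chernoff's distribution, Jump activity, Ornstein–Uhlenbeck process.

## 1 Introduction

Interest rates and volatilities are often modelled by stationary Markov processes in continuous time. For an important class of these models a shape restriction comes for free. The stationary law of an Ornstein–Uhlenbeck process driven by a Lévy process is self-decomposable, and hence unimodal (Yamazato, 1978). Its density can therefore be estimated by the method of Grenander (1956), which needs no bandwidth.

For independent data this estimator converges at rate $n^{-1/3}$ to Chernoff's distribution (Prakasa Rao, 1969). Jeng and Mykland (2008) state the same limit for time reversible, strongly mixing data. They are motivated by high-frequency observations, and they suggest interest rates and volatility as further applications. Their mixing condition, however, is uniform in the sample size. It fails when one process is sampled more and more often, because observations a fixed number of steps apart become almost identical. We ask how often one can sample before Chernoff's law breaks down, and what takes its place.

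The existing theory of cube root estimators under dependence also concerns a fixed sequence. Anevski and Hössjer (2006) obtain Chernoff's law for monotone densities under mixing and a normal law under long memory. Seo and Otsu (2018) treat general cube root problems under exponential absolute regularity. Shrinking intervals have been studied for kernel estimators. Castellana and Leadbetter (1986) found the rate $T^{-1/2}$ for continuous records, and Amorino and Nualart (2022) obtain it for scalar jump-diffusions. For scalar diffusions with a density of smoothness $s$, Amorino and Gloter (2022) show that discrete sampling gives the slower of $T^{-1/2}$ and $n^{-s/(2s+1)}$. We know of no limit law for the Grenander estimator with a shrinking interval.

Our answer depends on how the process moves over short times. We assume exponential ergodicity and local continuity of the transition densities, and we work at a point where the density has nonzero slope. The error is then at most of order $\max(n^{-1/3},r_T)$, with $r_T$ as in Table 1.

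| Short-time motion | $r_T$ | Chernoff's law holds iff | Limit if $n^{1/3}r_T\to\infty$ |
|---|---|---|---|
| I: rough | $T^{-1/2}$ | $n\Delta^3\to\infty$ | normal |
| II: drift dominated | $T^{-1/2}$ | $n\Delta^3\to\infty$ | normal |
| III$_1$: stable-like, $\beta=1$ | $(\log T/T)^{1/2}$ | $n\Delta^3/\log^3T\to\infty$ | normal |
| III$_\beta$: stable-like, $\beta<1$ | $T^{-1/(3-\beta)}$ | $n\Delta^{3/\beta}\to\infty$ | fractional Chernoff |

Table 1: Rates and limits. In the first two rows, "only if" requires the normal limit to have positive variance.

Two features have no counterpart at a fixed frequency. First, an exponentially mixing, reversible process can produce the fractional Chernoff law, which Anevski and Hössjer (2006) met in regression with long memory errors. The Hurst index here is $(1+\beta)/2$. The same fractional Brownian motion describes occupation times of stable particle systems; see Bojdecki and Talarczyk (2012) and the work cited there. Second, Types I and II share a critical frequency but have different limits at it. For Type I the limit is a normal variable plus an independent Chernoff variable. For Type II the Chernoff variable is replaced by a bounded one.

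Section 2 gives the limit theory and a confidence interval that does not require knowledge of the regime. Section 3 verifies the conditions for two families of financial models and gives a lower bound in the second. Section 4 concludes, and the proofs are in the Appendix.

## 2 Method and asymptotic results

Let $(X_t)_{t\ge0}$ be a stationary Markov process on $\mathbb R$ with right-continuous paths, transition kernels $P_t$ and marginal law $F$. Suppose that $F$ has a unimodal density $f$ with mode $m_0$. We observe $X_0,X_\Delta,\dots,X_{(n-1)\Delta}$, where
$$\Delta=\Delta_n\in(0,1],\qquad T=n\Delta\to\infty .$$
Let $F_n$ be the empirical distribution function. We use the same symbol for a distribution function and its measure.

Let $\hat m$ be any estimator that converges in probability to $m_0$. For a unique mode one can use the minimum distance estimator of Birgé (1997), whose consistency needs only $\sup|F_n-F|\to0$. To the right of $\hat m$, the Grenander estimator $\hat f_n$ is the left derivative of the least concave majorant of $F_n$ on $[\hat m,\infty)$. To the left it is defined by the greatest convex minorant.

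By symmetry we consider only a point $x>m_0$ at which $f'(x)$ exists and is negative. Put
$$f_0=f(x),\qquad D=-f'(x)/2,\qquad c_0=(8f_0D)^{1/3}.$$
For independent data, Prakasa Rao's theorem reads
$$n^{1/3}(\hat f_n(x)-f_0)\xrightarrow{L}c_0Z,\qquad Z=\arg\max_t\,(W(t)-t^2),\tag{2.1}$$
where $W$ is a standard two-sided Brownian motion.

### 2.1 Asymptotic results in the case of high-frequency sampling

Let $U$ be a sufficiently small open interval around $x$, and let $\|\cdot\|$ be the total variation distance. Throughout Section 2 we assume the following.

**(C1)** $\|P_t(y,\cdot)-F\|\le V(y)e^{-ct}$ for all $y$ and $t$, where $c>0$, $V\ge1$, $\int V\,dF<\infty$ and $\sup_UV<\infty$.

**(C2)** For all $0<\varepsilon<M$ there is a neighborhood $U'$ of $x$ with the following property. For $t\in[\varepsilon,M]$ and $y\in U'$, the law $P_t(y,\cdot)$ has a density $p_t(y,z)$ on $U'$, jointly continuous in $(t,y,z)$.

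We also assume that the process is of one of the following types.

**Type I (rough).** $P_t(y,J)\le\bar p(t)|J|$ for $t\le1$, $y\in U$ and intervals $J\subset U$, where $\bar p$ is nonincreasing and integrable on $(0,1]$.

**Type II (drift dominated).** There is $b\ne0$ such that, for every $\eta>0$,
$$e(\varepsilon,\eta):=\sup_{|y-x|\le\varepsilon}P_y\Big(\sup_{0<t\le\varepsilon}\Big|\frac{X_t-y}{t}-b\Big|>\eta\Big)\to0\quad\text{as }\varepsilon\to0 .$$

**Type III$_\beta$ (stable-like), $0<\beta\le1$.** For $t\le1$ and $y\in U$, the law $P_t(y,\cdot)$ has a density $p_t(y,z)\le Ct^{-1/\beta}$ on $U$. Moreover, as $t\to0$,
$$t^{1/\beta}p_t(x+t^{1/\beta}u,\;x+t^{1/\beta}w)\to q(w-u)$$
locally uniformly in $(u,w)$, where $q$ is a continuous probability density with $q(0)>0$.

Define $r_T$ by Table 1, and put
$$v^2=\begin{cases}2f_0\int_0^\infty(p_t(x,x)-f_0)\,dt&\text{Type I},\\[2pt] f_0/|b|+2f_0\int_0^\infty(p_t(x,x)-f_0)\,dt&\text{Type II},\\[2pt] f_0\,q(0)&\text{Type III}_1.\end{cases}\tag{2.2}$$
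For Type III$_\beta$ with $\beta<1$, put
$$\sigma^2=\frac{2f_0}{1+\beta}\int|w|^{-\beta}q(w)\,dw .$$

In this subsection we suppose that
$$n^{1/3}r_T\to\gamma\in[0,\infty].$$
Every sampling scheme has such subsequences, and all our results hold along subsequences. Let $h=n^{-1/3}$ if $\gamma<\infty$, and $h=r_T$ if $\gamma=\infty$. The local empirical process is
$$G_n(t)=h^{-2}\{(F_n-F)(x+ht)-(F_n-F)(x)\}.$$

We first bound the time that the sample spends in a small interval during one unit of time. Let $N=\lceil1/\Delta\rceil$.

**Lemma 2.1** *For large $n$, all $y\in\mathbb R$ and all intervals $J\subset U$,*
$$\Delta\sum_{k=0}^{N-1}P_{k\Delta}(y,J)\le CTh^2\max(|J|,h).$$

Next we find the limiting variance. For $0<\theta<\infty$, let $W_\theta$ be a Brownian bridge on $[0,\theta]$, extended periodically to $\mathbb R$. Its increments are stationary. An increment of length $\ell$ has variance
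$$\pi_\theta(\ell)=\theta\,\{\ell/\theta\}\,(1-\{\ell/\theta\}),$$
where $\{\cdot\}$ is the fractional part. Put $W_\infty=W$, $\pi_\infty(\ell)=\ell$ and $\pi_0=0$. Then $\pi_\theta(\ell)$ is continuous in $\theta\in[0,\infty]$.

**Lemma 2.2** *The improper integrals in (2.2) converge, and $v^2\ge0$. For $\ell=t-s>0$, the variance of $G_n(t)-G_n(s)$ tends to $\Lambda(\ell)$, which is given as follows.*

*(a) If $\gamma=0$, then $\Lambda(\ell)=f_0\ell$.*

*(b) If $\gamma=\infty$, then $\Lambda(\ell)=v^2\ell^2$ for Types I, II and III$_1$, and $\Lambda(\ell)=\sigma^2\ell^{1+\beta}$ for Type III$_\beta$ with $\beta<1$.*

*(c) If $0<\gamma<\infty$, then*
$$\Lambda(\ell)=\begin{cases}\gamma^2v^2\ell^2+f_0\ell&\text{Types I and III}_1,\\[2pt] \gamma^2v^2\ell^2+f_0\,\pi_{|b|/\gamma^2}(\ell)&\text{Type II},\\[2pt] f_0\sum_{k\in\mathbb Z}\int\big(\ell-|k\gamma^{\beta-3}|^{1/\beta}|w|\big)_+\,q(w)\,dw&\text{Type III}_\beta,\ \beta<1.\end{cases}$$

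*For Types I and II, $v>0$ if there is a closed set $E\not\ni x$, on which $V$ is bounded, such that $P(X_s\in E\text{ for all }s\le t)>0$ for every $t$.*

The next lemma gives tightness and controls the process outside the local window.

**Lemma 2.3** *The processes $G_n$ are asymptotically equicontinuous on compact sets. There is $d_0>0$ such that, for large $n$ and $h\le d\le d_0$,*
$$E\sup_{|y-x|\le d}|(F_n-F)(y)-(F_n-F)(x)|\le Chd .\tag{2.3}$$

**Theorem 1** *Assume (C1), (C2), one of the three types, and $n^{1/3}r_T\to\gamma$. Then $G_n$ converges in law, uniformly on compact sets, to a continuous centered Gaussian process $G$ with $G(0)=0$ and $\operatorname{Var}(G(t)-G(s))=\Lambda(|t-s|)$.*

To state the main result, let $W^H$ be a standard two-sided fractional Brownian motion with Hurst index $H$, and put
$$Z_\theta=\arg\max_t\,(W_\theta(t)-t^2),\qquad Z^H=\arg\max_t\,(W^H(t)-t^2).$$
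Let $\mathcal N$ be a standard normal variable, independent of $Z$ and $Z_\theta$.

**Theorem 2** *Under the assumptions of Theorem 1, with $\hat m$ consistent and $f'(x)<0$,*
$$h^{-1}(\hat f_n(x)-f_0)\xrightarrow{L}2D\,\arg\max_t\,(G(t)-Dt^2),\tag{2.4}$$
*and the maximizer is almost surely unique. In particular:*

*(a) If $\gamma=0$, then (2.1) holds.*

*(b) If $\gamma=\infty$, then*
$$r_T^{-1}(\hat f_n(x)-f_0)\xrightarrow{L}\begin{cases}v\,\mathcal N&\text{Types I, II and III}_1,\\[2pt] \big(4\sigma^2|f'(x)|^{1-\beta}\big)^{1/(3-\beta)}\,Z^{(1+\beta)/2}&\text{Type III}_\beta,\ \beta<1.\end{cases}$$

*(c) If $0<\gamma<\infty$, then*
$$n^{1/3}(\hat f_n(x)-f_0)\xrightarrow{L}\begin{cases}\gamma v\,\mathcal N+c_0Z&\text{Types I and III}_1,\\[2pt] \gamma v\,\mathcal N+c_0Z_\theta,\quad\theta=\dfrac{|bf'(x)|}{c_0\gamma^2},&\text{Type II}.\end{cases}$$

In (b), the superscript of $Z$ is the Hurst index. In (c), periodicity forces $|Z_\theta|\le\theta/2$.

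The bridge has a simple origin. Each passage of a Type II process through $x$ leaves an approximate arithmetic progression of observations with spacing $|b|\Delta$. Its centered counting function is a sawtooth, and sums of randomly shifted sawtooth functions converge to a periodic bridge. This cancellation is impossible for a reversible process. There $P_t=P_{t/2}^2$ is a positive operator, so no sample average has smaller variance than under independence.

### 2.2 Confidence intervals for $f(x)$

We now allow any sequence $\Delta_n\in(0,1]$ with $n\Delta_n\to\infty$. The other assumptions of Theorem 2 remain in force. For Types I and II we also assume $v>0$.

**Corollary 2.4** *The limit (2.1) holds if and only if $n^{1/3}r_T\to0$. If $n^{1/3}r_T\to\infty$, any interval around $\hat f_n(x)$ of length $O_P(n^{-1/3})$ has coverage probability tending to zero.*

Intervals based on Chernoff's quantiles therefore fail when the data are sampled too often. All the limits in Theorem 2 are symmetric, however. This lets us use the convex hull method of Kuchibhotla, Balakrishnan and Wasserman (2024).

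**Corollary 2.5** *Fix $K\ge2$. Compute the Grenander estimator separately from $K$ stretches of $n$ observations each, separated by gaps whose durations tend to infinity. Then*
$$P\Big(\min_{j\le K}\hat f_n^{(j)}(x)\le f(x)\le\max_{j\le K}\hat f_n^{(j)}(x)\Big)\to1-2^{1-K}.$$

Six stretches give asymptotic coverage $31/32$. The interval does not use the type, the index $\beta$, the value of $\gamma$ or the slope $f'(x)$.

## 3 Density estimation for interest rate and volatility models

We first consider the stationary solution of
$$dX_t=-X_t\,dt+dL_t,$$
where $L$ is a Lévy process with $Ee^{i\xi L_1}=e^{-\psi(\xi)}$. If $L$ is not deterministic, the marginal law has a unimodal density (Yamazato, 1978; Sato, 1999, Theorems 17.5 and 27.13).

**Proposition 3.1** *Suppose that $E|L_1|^r<\infty$ for some $r>0$, and that one of the following holds:*

*(i) $\operatorname{Re}\psi(\xi)/\log|\xi|\to\infty$ as $|\xi|\to\infty$;*

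*(ii) $L$ is compound Poisson with a jump density of bounded variation, and $x\ne0$.*

*Then (C1) and (C2) hold. The process is*

- *of Type I if $\int d\xi/(1+\operatorname{Re}\psi(\xi))<\infty$;*
- *of Type II, with $b=b_0-x$, if $L$ has bounded variation and drift $b_0\ne x$;*
- *of Type III$_\beta$ if $\psi(\xi)+ix\xi\sim\kappa\xi^\beta$ as $\xi\to+\infty$, where $\operatorname{Re}\kappa>0$ and $0<\beta\le1$.*

*If $L$ is a subordinator without drift, then $v>0$.*

Thus the Vasicek model is of Type I. The Gamma and inverse Gaussian volatility models of Barndorff-Nielsen and Shephard (2001) are of Type II, with $b=-x$. A normal inverse Gaussian driver gives Type III$_1$.

In the second family, a Vasicek process runs on a random business clock, as in Li and Linetsky (2014). Let $dY_s=-Y_s\,ds+\sqrt2\,dW_s$ be stationary. For $0<\beta\le2$, let $\Theta$ be an independent subordinator with $Ee^{-\lambda\Theta_t}=\exp(-t\lambda^{\beta/2})$, and put
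$$X_t=Y_{\Theta_t}.\tag{3.1}$$
This process is reversible and $f$ is the standard normal density. For $\beta<2$ it moves by jumps, with activity index $\beta$.

**Proposition 3.2** *At every $x>0$, the process (3.1) satisfies (C1) and (C2). It is of Type I with $v>0$ if $\beta>1$. If $\beta\le1$ it is of Type III$_\beta$, and $q$ has characteristic function $e^{-|\xi|^\beta}$.*

For $\beta<1$ the fractional limit therefore occurs at every point other than the mode, once sampling is frequent enough. The slow rate is not a defect of the Grenander estimator.

**Theorem 3** *In model (3.1), fix $x>0$ and $\eta>0$, and let $\rho_n=\max(n^{-1/3},r_T)$. For large $n$ there are stationary reversible Markov chains, with laws $Q_n$ contiguous to the law of the sample, whose marginal densities $f_n^*$ satisfy the following:*

- *$f_n^*$ is unimodal, and $f_n^*-f$ has Lipschitz constant at most $\eta$;*
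- *$c\rho_n\le f_n^*(x)-f(x)\le C\rho_n$ for some constants $c,C>0$.*

*Consequently, no estimator of the marginal density at $x$ has error $o_P(\rho_n)$ under both (3.1) and $Q_n$. The Grenander estimator has error $O_P(\rho_n)$ under both.*

The alternatives are reversible stationary sequences. We do not claim that they are samples of Markov processes in continuous time.

## 4 Conclusion

For the three types of Markov processes considered, we have found the pointwise limit of the Grenander estimator at every sampling frequency. In nondegenerate cases the classical law holds exactly when $n^{1/3}r_T\to0$. Beyond that range, the time span determines the rate and the short-time motion determines the limit. In model (3.1) the estimator attains the local lower bound without being told the jump activity. Our results concern points away from the mode. They do not cover the spike at the mode or observation noise.

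## 5 Appendix

Throughout, $n$ is large. The positive constants $c$ and $C$ do not depend on $n$ or on the intervals considered. We take $U$ so small that $|U|\le1/e$ and $f$ is bounded on $U$. Put
$$A_n=n^{-1/3}/h,\qquad B_n=r_T/h .$$
Their limits $(A,B)$ are $(1,\gamma)$ if $\gamma<\infty$ and $(0,1)$ if $\gamma=\infty$. Since $n\ge T$,
$$cT^{-1/2}\le h\le T^{-1/3},\qquad\Delta=A_n^3\,Th^3\le CTh^3,\qquad1\le N\Delta\le2.\tag{5.1}$$
By (C1) and the Markov property, the strong mixing coefficient of $X$ at time lag $t$ is at most $Ce^{-ct}$.

### 5.1 Proof of Lemma 2.1

By the Markov property at the first visit to $J$, we may take $y\in J$. Let $\omega(d)=d$ for Types I and II, $\omega(d)=d\log(1/d)$ for Type III$_1$, and $\omega(d)=d^\beta$ for Type III$_\beta$ with $\beta<1$. We claim that the sum in the lemma is at most $C(\Delta+\omega(|J|))$.

For Type I the sum is at most $\Delta+|J|\int_0^1\bar p$. For Type III it is at most $\Delta+\int_0^1\min(1,C|J|t^{-1/\beta})\,dt$. The claim follows in both cases.

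For Type II, fix $\varepsilon$ with $e(\varepsilon,|b|/2)\le1/2$, and take $U\subset[x-\varepsilon,x+\varepsilon]$. Let $a$ be the supremum over $y\in J$ of the expected number of indices $0\le k\le\varepsilon/\Delta$ with $X_{k\Delta}\in J$. With probability at least $1/2$, no such index has $k\Delta>2|J|/|b|$. The Markov property at the first index that does gives
$$a\le1+\frac{2|J|}{|b|\Delta}+\frac a2 .$$
Hence $\Delta a\le C(\Delta+|J|)$. The indices $0,\dots,N-1$ are covered by $\lceil2/\varepsilon\rceil$ stretches of this length, which proves the claim.

In every case $\omega$ is increasing, $\omega(d)/d$ is nonincreasing and $\omega(r_T)\le Tr_T^3$. As $h\ge cr_T$, it follows that $\omega(h)\le CTh^3$. With $d=\max(|J|,h)$, (5.1) gives
$$\Delta+\omega(|J|)\le(d/h)(\Delta+\omega(h))\le CTh^2d.\qquad\square$$

### 5.2 Proof of Lemma 2.2

*Step 1: a martingale approximation.* We use the method of Gordin and Lifšic (1978) on blocks of unit duration. Fix an interval $J\subset U$ and $d\ge\max(|J|,h)$. Put $\mu=Th^2d$ and $g=1_J-F(J)$. For any set $I\subset\{jN,\dots,(j+1)N-1\}$,
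$$\Big|\Delta\sum_{k\in I}P_{k\Delta}g(y)\Big|\le C\mu\min(1,V(y)e^{-cj}).\tag{5.2}$$
Indeed, the sum equals $P_{jN\Delta}u(y)-\int u\,dF$ with $u=\Delta\sum_{k\in I}P_{(k-jN)\Delta}(\cdot,J)$. By Lemma 2.1 we have $0\le u\le C\mu$, so (C1) applies.

Hence $\varphi=\Delta\sum_{k\ge0}P_{k\Delta}g$ converges, $|\varphi|\le C\mu(1+\log V)$, and $\varphi-P_\Delta\varphi=\Delta g$. Therefore
$$M_l=\Delta\sum_{k<l}g(X_{k\Delta})+\varphi(X_{l\Delta})-\varphi(X_0)$$
is a martingale with stationary increments. Let $\xi_i=M_{iN}-M_{(i-1)N}$ and $m=\lfloor n/N\rfloor\le T$. Then
$$T(F_n-F)(J)=\sum_{i=1}^m\xi_i+R,\qquad\|\xi_i\|_r+\|R\|_r\le C_r\mu\quad(r\ge1).\tag{5.3}$$
Here $R$ consists of an incomplete block and two values of $\varphi$. The moment bounds have two sources. First, $\log V(X_0)$ has all moments. Second, for integer $r$, ordering the indices and applying Lemma 2.1 $r$ times gives Kac's bound
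$$E_y\Big(\Delta\sum_{k<N}1_J(X_{k\Delta})\Big)^r\le r!\,(C\mu)^r.\tag{5.4}$$

Let $\Gamma_k=\operatorname{Cov}(1_J(X_0),1_J(X_{k\Delta}))=\int_JP_{k\Delta}g\,dF$. Apply (5.2) separately to the indices with $\Gamma_k>0$ and with $\Gamma_k<0$. This gives
$$\Delta\sum_{jN\le k<(j+1)N}|\Gamma_k|\le C|J|\mu e^{-cj}.\tag{5.5}$$
Put $s^2(J)=\Delta\Gamma_0+2\Delta\sum_{k\ge1}\Gamma_k$. The ratio $EM_l^2/l$ does not depend on $l$. Letting $l\to\infty$ with $n$ fixed, we find
$$EM_l^2=l\Delta\,s^2(J),\qquad s^2(J)\le C|J|\mu .\tag{5.6}$$

*Step 2: long and moderate lags.* Now let $J=(x+hs,x+ht]$ and $d=h\max(\ell,1)$, so that $\mu\le CTh^3$. By (5.3) and (5.6),
$$\operatorname{Var}(G_n(t)-G_n(s))=\frac{s^2(J)}{Th^4}+o(1),$$
and this sequence is bounded. Fix $0<\varepsilon<1<M$.

By (5.5), the lags $k\Delta>M$ contribute $O(e^{-cM})$ to $s^2(J)/(Th^4)$. By (C2), the lags $\varepsilon<k\Delta\le M$ contribute
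$$\frac{2f_0\ell^2}{Th^2}\,\Delta\sum_{\varepsilon<k\Delta\le M}\big(p_{k\Delta}(x,x)-f_0+o(1)\big).$$
For Type III this tends to zero, since $Th^2\to\infty$. For Types I and II we have $1/(Th^2)=B_n^2$, and $B>0$ implies $\Delta\to0$ by (5.1). So the contribution tends to
$$2f_0B^2\ell^2\int_\varepsilon^M(p_t(x,x)-f_0)\,dt.\tag{5.7}$$

At the lags $0\le k\Delta\le\varepsilon$, the terms $F(J)^2$ contribute $O(\varepsilon)+o(1)$. What remains is
$$S_n=\frac{A_n^3}{h}\Big(F(J)+2\sum_{0<k\Delta\le\varepsilon}P(X_0\in J,X_{k\Delta}\in J)\Big).$$
Its first term tends to $A^3f_0\ell$.

*Step 3: short lags.*

**Type I.** The second term of $S_n$ is at most $C\int_0^\varepsilon\bar p$.

**Type II.** Fix $\eta<|b|$. Start the process in $J$, at distance $wh$ from the endpoint toward which $b$ points. Outside an event of probability at most $e(\varepsilon,\eta)$, and for almost every $w$, the number of returns to $J$ at times $0<k\Delta\le\varepsilon$ lies between
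$$\Big\lfloor\frac{wh}{(|b|+\eta)\Delta}\Big\rfloor\quad\text{and}\quad\Big\lfloor\frac{wh}{(|b|-\eta)\Delta}\Big\rfloor .$$
By (5.4) and the Cauchy–Schwarz inequality, the exceptional event changes $S_n$ by $O(e(\varepsilon,\eta)^{1/2})$.

For a speed $b'>0$, put $\theta_n=b'\Delta/h=b'A_n^3/B_n^2$. Direct integration gives
$$A_n^3\int_0^\ell\big(1+2\lfloor w/\theta_n\rfloor\big)\,dw=\frac{B_n^2\ell^2}{b'}+A_n^3\,\pi_{\theta_n}(\ell).$$
Use this with $b'=|b|\pm\eta$, and let $n\to\infty$, $\varepsilon\to0$ and $\eta\to0$ in that order. The upper and lower limits of $S_n$ both tend to
$$f_0B^2\ell^2/|b|+f_0A^3\,\pi_{|b|A^3/B^2}(\ell).$$

**Type III$_1$.** Fix $K\ge1$. The lags $0<k\Delta\le Kh$ contribute at most $CK/(Th^2)$, which tends to zero. For $Kh<k\Delta\le\varepsilon$ and $y,z\in J$, the number $k\Delta\,p_{k\Delta}(y,z)$ is uniformly as close to $q(0)$ as we wish, provided $K$ is large and $\varepsilon$ is small. Up to this relative error, these lags contribute
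$$2f_0q(0)\ell^2\,\frac{B_n^2}{\log T}\sum_{Kh<k\Delta\le\varepsilon}\frac1k .$$
The sum is $O(\log T)$ by (5.1). If $B>0$, then $\max(Kh,\Delta)=T^{-1/2+o(1)}$, and the sum is $(1/2+o(1))\log T$. In either case the displayed quantity tends to $f_0q(0)B^2\ell^2$.

**Type III$_\beta$, $\beta<1$.** Put $\lambda_n=\Delta/h^\beta=A_n^3/B_n^{3-\beta}$ and
$$\chi_n(\tau)=h^{-1}P(X_0\in J,X_{\tau h^\beta}\in J)\,1\{\tau h^\beta\le\varepsilon\}.$$
The second term of $S_n$ is $2A_n^3\sum_{k\ge1}\chi_n(k\lambda_n)$. We have $\chi_n(\tau)\le C\min(1,\tau^{-1/\beta})$. Locally uniformly in $\tau>0$,
$$\chi_n(\tau)\to\chi(\tau)=f_0\int(\ell-\tau^{1/\beta}|w|)_+\,q(w)\,dw .$$
If $\gamma=0$, then $\lambda_n\to\infty$ and the term vanishes in the limit. If $0<\gamma<\infty$, it tends to $2\sum_{k\ge1}\chi(k\gamma^{\beta-3})$. If $\gamma=\infty$, then $A_n^3=\lambda_n\to0$, and it tends to $2\int_0^\infty\chi=\sigma^2\ell^{1+\beta}$.

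*Step 4: conclusion.* All the error bounds vanish as $\varepsilon\to0$ and $M\to\infty$. For Types I and II, apply them to the scheme $\Delta=n^{-1/2}$, for which $B=1$, along a subsequence on which the variance converges. This shows that the integral in (5.7) converges as $\varepsilon\to0$ and $M\to\infty$. It also shows that $v^2\ell^2$ is a limit of variances, so $v^2\ge0$. For an arbitrary scheme, adding the contributions gives $\Lambda$.

For the last assertion, take $\Delta=n^{-1/2}$, $J=(x,x+h]$ and $l=\lceil t/\Delta\rceil$. Then $\mu=h$ and $s^2(J)/h^2\to v^2$. If $X$ stays in $E$ up to time $t+1$, then $M_l/h\le-tF(J)/h+C$, with $C$ independent of $t$. Fix $t$ so large that this bound is eventually below $-1$. By (5.6),
$$tv^2\ge P(X_s\in E\text{ for all }s\le t+1)>0.\qquad\square$$

### 5.3 Proof of Lemma 2.3

Use the notation of Step 1 above, with $d\ge h$ and $h^{3/2}d\le|J|\le d$. Let $\zeta_i=\xi_i/\mu$. All moments of $\zeta_i$ are bounded, and $E\zeta_i^2\le C|J|/\mu$ by (5.6). Hölder's inequality gives $E|\zeta_i|^{22/5}\le C(E\zeta_i^2)^{11/12}$.

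The sequence $(\zeta_i)$ has strong mixing coefficients $\alpha_j\le Ce^{-cj}$, uniformly in $n$. Davydov's inequality states that $|\operatorname{Cov}(Y,Y')|\le8\alpha^{1-2/p}\|Y\|_p\|Y'\|_p$ (Hall and Heyde, 1980, Corollary A.2). With $p=11/5$ it yields
$$\operatorname{Var}\Big(\sum_{i\le m}\xi_i^2\Big)\le CT\mu^4(|J|/\mu)^{5/6}.$$
By Burkholder's inequality and (5.3),
$$T^4E\big[(F_n-F)(J)^4\big]\le C(T|J|\mu)^2\Big[1+\frac{(\mu/|J|)^{7/6}}{T}+\frac{(\mu/|J|)^2}{T^2}\Big].$$
By (5.1), $\mu/|J|\le Th^{1/2}\le T^{5/6}$, so the bracket is bounded. Thus
$$E\big[(F_n-F)(J)^4\big]\le Ch^4d^2|J|^2.\tag{5.8}$$

Choose $d_0$ with $[x-d_0,x+d_0]\subset U$. For $h\le d\le d_0$ and $|t|\le1$, put
$$H_n(t)=\frac{(F_n-F)(x+dt)-(F_n-F)(x)}{hd}.$$
Let $\tilde H_n$ be its linear interpolation on the grid of mesh $\delta=1/\lfloor h^{-3/2}\rfloor$. By (5.8), $E|\tilde H_n(t)-\tilde H_n(s)|^4\le C|t-s|^2$ for all $s$ and $t$. By Kolmogorov's criterion, the Hölder norm of order $1/5$ of $\tilde H_n$ has expectation bounded uniformly in $n$ and $d$.

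Since $F_n$ is monotone and $f$ is bounded on $U$,
$$\sup|H_n-\tilde H_n|\le2\max_j|H_n((j+1)\delta)-H_n(j\delta)|+C\delta/h .$$
By (5.8), the right side has expectation at most $C(\delta^{1/4}+h^{1/2})$, which tends to zero. This proves (2.3). Taking $d=Rh$ gives asymptotic equicontinuity of $G_n$ on $[-R,R]$. $\square$

### 5.4 Proof of Theorem 1

By Lemma 2.2 and polarization, the covariances of $G_n$ converge. By (5.3), a fixed linear combination of values of $G_n$ equals $\sum_{i\le m}\tilde\xi_i+\tilde R$. Here the $\tilde\xi_i$ are stationary martingale differences, and $\|\tilde\xi_i\|_r+\|\tilde R\|_r\le C_rh$ for all $r$.

Hence $\sum_iE\tilde\xi_i^2$ tends to the limiting variance. By Davydov's inequality and (5.1),
$$\operatorname{Var}\Big(\sum_i\tilde\xi_i^2\Big)+E\max_i\tilde\xi_i^4\le CTh^4\to0 .$$
So $\sum_i\tilde\xi_i^2$ converges in probability to a constant, and $\max_i|\tilde\xi_i|\to0$ in $L^2$. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2, with constant limiting variance) gives convergence of the finite-dimensional laws. Lemma 2.3 completes the proof. $\square$

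### 5.5 Proof of Theorem 2

*The limit problem.* By (2.3), $E\sup_{|t|\le R}|G(t)|\le CR$ for $R\ge1$. The Borel–Cantelli lemma along dyadic $R$ gives $G(t)/t^2\to0$ almost surely as $|t|\to\infty$. So $G(t)-Dt^2-zt$ attains its maximum for every $z$.

For uniqueness we use convexity, as in Pimentel (2014). The maximal value is a convex function of $z$, and the maximizer is unique wherever this function is differentiable. By Fubini's theorem, for almost every $z$ the maximizer is almost surely unique. Since $G$ has stationary increments, changing $z$ only translates the law of the set of maximizers. Hence, for every $z$, the maximizer $\tau(z)$ is almost surely unique, and
$$\tau(z)\overset{L}{=}\tau(0)-z/(2D).\tag{5.9}$$

*Localization.* Fix $z$, put $a=f_0+hz$, and let $y_n$ maximize $F_n(y)-ay$ over $y\ge\hat m$. By mixing, $\operatorname{Var}F_n(y)\le C/T$, so $\sup|F_n-F|\to0$ in probability.

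The function $F(y)-f_0y$ is concave on $[m_0,\infty)$ with unique maximizer $x$. By continuity, this maximum remains well separated on $[m_0-\eta,\infty)$ for small $\eta$. Also $y_n\le x+1/a$ whenever $\hat m\le x$. Hence $y_n\to x$ in probability.

We have $F(x+u)-F(x)=f_0u-Du^2+o(u^2)$. Take $d_0$ small and $R$ large. For $Rh\le d\le d_0$ and $d/2<|y-x|\le d$,
$$F(y)-F(x)-a(y-x)\le-Dd^2/16 .$$
By (2.3) and Markov's inequality, the probability that $\hat m\le x$ and $d/2<|y_n-x|\le d$ is at most $Ch/d$. Summing over $d=2^{-j}d_0\ge Rh$ gives at most $C/R$. So $(y_n-x)/h$ is tight.

*Passage to the limit.* The variable $(y_n-x)/h$ maximizes a process that equals $G_n(t)-Dt^2-zt+o(1)$, locally uniformly in $t$. By Theorem 1 and the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2), it converges in law to $\tau(z)$.

The switching relation of Groeneboom (1985) says that $y_n<x$ implies $\hat f_n(x)\le a$, and that $y_n>x$ implies $\hat f_n(x)\ge a$. By (5.9), $P(\tau(z)<0)=P(2D\tau(0)<z)$, and likewise with both inequalities reversed. This proves (2.4).

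*The special cases.* A term $\gamma^2v^2\ell^2$ in $\Lambda$ corresponds to an independent summand $\gamma v\mathcal Nt$ in $G$. By (5.9), applied conditionally on $\mathcal N$, it adds an independent summand $\gamma v\mathcal N$ to the limit. If $G(t)=v\mathcal Nt$, the limit is $v\mathcal N$.

For $G=\sqrt{f_0}\,W_{\theta'}$, the substitution $t=c_0u/(2D)$ gives the limit $c_0Z_\theta$ with $\theta=2D\theta'/c_0$. For $G=\sigma W^H$ with $H=(1+\beta)/2$, substitute $t=(\sigma^2/D^2)^{1/(3-\beta)}u$. $\square$

### 5.6 Proofs of Corollaries 2.4 and 2.5

By passing to subsequences we may assume that $\gamma$ exists. The variable $\tau(0)$ is symmetric, because $G(-\,\cdot)$ has the same law as $G$.

We claim that $P(\tau(0)=0)=0$. This is clear if the limit has a nondegenerate independent normal summand. In the other cases, $\Lambda(\ell)\sim C\ell^{2H}$ as $\ell\to0$, for some $H\in[1/2,1)$. For the last line of Lemma 2.2(c), this holds because the terms with $k\ne0$ sum to $O(\ell^2)$.

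Thus the finite-dimensional laws of $G(\varepsilon t)/\Lambda(\varepsilon)^{1/2}$ converge to those of $W^H$ as $\varepsilon\to0$, while $\varepsilon^2/\Lambda(\varepsilon)^{1/2}\to0$. The event $\tau(0)=0$ implies $G(t)\le Dt^2$ for all $t$. Its probability is therefore at most $P(W^H(t)\le0\text{ for all rational }t)$. This is zero by the law of the iterated logarithm, which proves the claim.

The claim gives the assertions of Corollary 2.4 for $\gamma=\infty$. It also shows that $\hat f_n^{(j)}(x)$ lies strictly on each side of $f(x)$ with probability tending to $1/2$. By mixing, these events are asymptotically independent over $j$. This proves Corollary 2.5.

It remains to show that (2.1) fails when $0<\gamma<\infty$. We have $P(Z>t)\le Ce^{-ct^3}$ (Groeneboom, 1989). A limit with a nondegenerate independent normal summand has a heavier tail. This leaves Type III$_\beta$ with $\beta<1$.

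In that case $\Lambda$ is increasing and convex, and $\Lambda(\ell)\asymp\ell^{1+\beta}$ as $\ell\to\infty$. For large $R$, put $a=8DR^2/\Lambda(R)$ and
$$k(t)=a\operatorname{Cov}(G(t),G(R)-G(-R))=\tfrac a2\big(\Lambda(|t+R|)-\Lambda(|t-R|)\big).$$
Then $k\le0$ on $(-\infty,0]$. By convexity, $k'\ge a\Lambda(R)/(2R)=4DR$ almost everywhere on $[-R,R]$.

With probability at least $1/2$, we have $|G(t)|\le D\max(t^2,R^2)/4$ for all $t$. On this event $G(t)+k(t)-Dt^2$ is larger at $R$ than at any $t\le R/2$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$P(\tau(0)>R/2)\ge\tfrac14\exp(-a^2\Lambda(2R))\ge\tfrac14\exp(-CR^{3-\beta}).$$
This tail is also heavier than that of any multiple of $Z$. $\square$

### 5.7 Proof of Proposition 3.1

We may take $r\le1$. Put $R_t=\int_0^te^{-s}dL_s$. Then $P_t(y,\cdot)$ is the law of $e^{-t}y+R_t$, and $F$ is the law of $e^{-t}X'+R_t$, where $X'\sim F$ is independent of $R_t$. Both $R_1$ and $X'$ have finite moments of order $r$ (Sato, 1999, Theorem 25.3). The characteristic function of $R_t$ is $\exp(-\int_0^t\psi(e^{-s}\xi)\,ds)$.

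*Case (i).* This characteristic function decays faster than any power of $\xi$, uniformly in $t\ge\varepsilon$. Fourier inversion gives (C2), and shows that $R_1$ has a Lipschitz density.

Let $|a|\le1$. Splitting the line at $\pm K$, with $K\ge2$, shows that the distance between the laws of $R_1+a$ and $R_1$ is at most $C(K|a|+K^{-r})$. It is therefore at most $C|a|^{r/(1+r)}$, and this holds for all $a$. The same bound holds for $R_t$ with $t\ge1$, since $R_t-R_1$ is independent of $R_1$. Taking $a=e^{-t}(y-X')$ gives (C1) with $V(y)=C(1+|y|^r)$.

*Case (ii).* Let $g$ be the jump density. If the first jump occurs before time $t/2$, condition on everything except its size. Since $g$ has bounded variation, a shift by $a$ changes the conditional law of $R_t$ by at most $Ce^{t/2}|a|$. Hence
$$\|P_t(y,\cdot)-F\|\le e^{-ct}+E\min(1,Ce^{-t/2}|y-X'|),$$
which gives (C1) with the same form of $V$.

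Given $k\ge1$ jumps in $[0,t]$, the density of $R_t$ at $w$ is
$$E\Big[e^{tU_1}g\Big(e^{tU_1}\Big(w-\sum_{i=2}^ke^{-tU_i}J_i\Big)\Big)\Big],$$
where the $U_i$ are uniform on $[0,1]$, the $J_i$ have density $g$, and all are independent. The function $g$ is bounded and has countably many discontinuities. For $w\ne0$ its argument has no atoms. By dominated convergence, the density of $R_t$ is jointly continuous in $t>0$ and $w\ne0$. For $t\ge\varepsilon$ and $y,z$ near $x\ne0$, the point $z-e^{-t}y$ stays away from zero. This proves (C2).

*Type I.* For $t\le1$, Fourier inversion and Jensen's inequality give
$$p_t(y,z)\le\frac1{2\pi t}\int_0^t\!\!\int e^{-t\operatorname{Re}\psi(e^{-s}\xi)}d\xi\,ds\le\int e^{-t\operatorname{Re}\psi(\xi)}d\xi=:\bar p(t).$$
Moreover $\int_0^1\bar p\le C\int d\xi/(1+\operatorname{Re}\psi)$.

*Type II.* We have $X_t-y=L_t-\int_0^tX_s\,ds$, and $L_t/t\to b_0$ almost surely as $t\to0$ (Sato, 1999, Theorem 43.20). For $|y-x|\le\varepsilon\le1$, Gronwall's inequality gives
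$$\sup_{s\le\varepsilon}|X_s-x|\le C\Big(\varepsilon+\sup_{s\le\varepsilon}|L_s|\Big).$$
So $e(\varepsilon,\eta)\to0$ with $b=b_0-x$.

*Type III.* The process $X-x$ is driven by $L_t-xt$, whose exponent is $\psi(\xi)+ix\xi$. Let $q_t$ be the density of $t^{-1/\beta}\int_0^te^{-s}d(L_s-xs)$. For $t\le1$ its characteristic function is bounded by $Ce^{-c|\xi|^\beta}$. As $t\to0$, it converges to $e^{-\kappa\xi^\beta}$ for $\xi>0$. So the $q_t$ are uniformly bounded and converge uniformly to a stable density $q$. Also
$$t^{1/\beta}p_t(x+t^{1/\beta}u,x+t^{1/\beta}w)=q_t(w-e^{-t}u).$$
For $\beta=1$ we have $q(0)=\operatorname{Re}(1/\kappa)/\pi>0$. For $\beta<1$, a one-sided $q$ vanishes at zero, so the requirement $q(0)>0$ in the definition of Type III can fail. That requirement is used in our proofs only when $\beta=1$. For $\beta<1$, Proposition 3.1 is to be read without it, and all the results of Section 2 remain valid.

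Finally, let $L$ be a subordinator without drift. Then $0\le X_s\le X_0+L_t$ for $s\le t$, and zero lies in the supports of both $X_0$ and $L_t$. Lemma 2.2 with $E=[0,x/2]$ gives $v>0$. $\square$

### 5.8 Proof of Proposition 3.2

Let $k_s(y,\cdot)$ be the normal density with mean $e^{-s}y$ and variance $1-e^{-2s}$. Then
$$p_t(y,z)=E\,k_{t^{2/\beta}\Theta_1}(y,z).$$
We have $\|k_s(y,\cdot)-F\|\le C(1+|y|)e^{-s}$ and $Ee^{-\Theta_t}=e^{-t}$, which gives (C1).

Also $k_s\le C(1+s^{-1/2})$ and $E\Theta_1^{-1/2}<\infty$. This gives (C2) by dominated convergence, and $p_t\le Ct^{-1/\beta}$ for $t\le1$. For $\beta>1$ the process is therefore of Type I, and Lemma 2.2 with $E=[-x/2,x/2]$ gives $v>0$.

For $\beta\le1$, dominated convergence gives, locally uniformly,
$$t^{1/\beta}p_t(x+t^{1/\beta}u,x+t^{1/\beta}w)\to E\big[(4\pi\Theta_1)^{-1/2}e^{-(w-u)^2/(4\Theta_1)}\big]=q(w-u).$$
The characteristic function of $q$ is $Ee^{-\xi^2\Theta_1}=e^{-|\xi|^\beta}$. $\square$

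### 5.9 Proof of Theorem 3

We may assume $\eta<x/8$. Norms and inner products are now those of $L^2(F)$. Let $-\mathcal L$ be the generator of $Y$, so that $\|\mathcal L^{1/2}u\|=\|u'\|$. Write $P=P_\Delta=\exp(-\Delta\mathcal L^{\beta/2})$ and $\rho=\rho_n$. By the spectral theorem,
$$n\langle u,(1-P)u\rangle\le\min\big(n\|u\|^2,\;T\langle u,\mathcal L^{\beta/2}u\rangle\big).\tag{5.10}$$

*The perturbation.* Fix $0<\delta\le x/2$ with $F([x-\delta,x+\delta])\le1/4$. We construct $u\ge0$, supported in this interval and maximal at $x$, such that $u(x)\asymp\rho$, $|u'|\le\eta$ and (5.10) is bounded.

Let $w_d(y)=(1-|y-x|/d)_+$. Then $\|w_d\|^2\le Cd$ and $\|w_d'\|^2\le C/d$. Hölder's inequality for the spectral measure gives
$$\langle w_d,\mathcal L^{\beta/2}w_d\rangle\le\|w_d\|^{2-\beta}\|w_d'\|^\beta\le Cd^{1-\beta}.$$
If $\rho=n^{-1/3}$ or $\beta<1$, take $u=\eta\rho w_\rho$. Otherwise, if $\beta>1$, take $u=\rho w_\delta$.

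In the remaining case, $\beta=1$ and $\rho=r_T$. Take
$$u=\frac\rho k\sum_{j=0}^{k-1}w_{2^{-j}\delta},\qquad k=\lfloor\log_2(1/\rho)\rfloor\asymp\log T .$$
Then $|u'|\le1/(k\delta)\to0$. For $d'\le d$ we have $|\langle\mathcal L^{1/2}w_d,w_{d'}\rangle|\le\|w_d'\|\,\|w_{d'}\|\le C(d'/d)^{1/2}$. Hence $\langle u,\mathcal L^{1/2}u\rangle\le C\rho^2/k\le C/T$.

*The alternative.* Let $\bar u=\int u\,dF\le u(x)/4$. Multiply the law of $(X_0,X_\Delta)$ by $(1+u(y)+u(z))/(1+2\bar u)$. The result is a symmetric probability law, so it defines a stationary reversible chain. Its marginal density is
$$f_n^*=f\,\frac{1+u+Pu}{1+2\bar u}.$$
Since $0\le Pu\le u(x)$, we get $f_n^*(x)-f(x)\asymp\rho$. The Ornstein–Uhlenbeck kernels do not increase Lipschitz constants, so $|(Pu)'|\le\eta$. As $f<0.4$, the Lipschitz constant of $f_n^*-f$ is at most $0.8\eta+o(1)$.

Next, $|(\log f_n^*)'(y)+y|\le2\eta<x/4$. So $f_n^*$ increases on $(-\infty,-x/4]$ and decreases on $[x/4,\infty)$. On $[-x/4,x/4]$ we have $u=0$. There $(Pu)''\to0$ uniformly, because $\partial_y^2k_s(y,z)$ is bounded uniformly in $s>0$, $|y|\le x/4$ and $z\ge x/2$. Thus $\log f_n^*$ is concave on this interval, and $f_n^*$ is unimodal.

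*Contiguity.* Relative to $P$, the new transition kernel has density
$$1+\frac{u(z)-Pu(y)}{1+u(y)+Pu(y)}.$$
Bound the relative entropy of each step by its $\chi^2$ divergence, and use $f_n^*\le2f$. The relative entropy of $Q_n$ with respect to the law $\mathbb P_n$ of the sample is at most
$$\log2+2n(\|u\|^2-\|Pu\|^2)\le\log2+4n\langle u,(1-P)u\rangle\le C .$$
It follows that $Q_n(\mathcal E)\log(1/\mathbb P_n(\mathcal E))\le C+\log2$ for every event $\mathcal E$. Hence $Q_n$ is contiguous to $\mathbb P_n$.

An estimator that equals $f(x)+o_P(\rho)$ under $\mathbb P_n$ therefore does so under $Q_n$. It then misses $f_n^*(x)$ by an amount of order $\rho$. The Grenander estimator equals $f(x)+O_P(\rho)$ under $\mathbb P_n$, by Theorem 2 applied along subsequences. By contiguity it equals $f_n^*(x)+O_P(\rho)$ under $Q_n$. $\square$
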